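# Scale-free online matrix prediction for sparse loss matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online prediction of a positive semidefinite matrix when errors are measured relative to the true value. Known bounds for the log-determinant regularizer grow with the scale of the matrix, and we ask whether sparse loss matrices allow this dependence to be removed. We show that they do when they are Laplacians. In particular, the distances among $N$ unknown points of a Euclidean space can be predicted with total squared relative error $O(N\log N)$, whatever the dimension, the aspect ratio and the number of rounds. The algorithm is deterministic, needs no tuning, tolerates adversarial noise, and takes $O(N^2)$ operations per round on exact data. We prove a matching lower bound for all algorithms.

**Keywords:** Online matrix prediction, log-determinant, relative error, metric learning

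## 1. Introduction

Many quantities attached to pairs of objects, such as distances or commute times, range over several orders of magnitude and should be predicted to relative accuracy. Consider $N$ unknown points in a Euclidean space. In each round, (i) the adversary names two points, (ii) the algorithm predicts their distance by $\hat y_t$, (iii) the adversary reveals a possibly noisy answer $y_t$, and (iv) the algorithm pays the squared relative error $\min\{1,\log^2(\hat y_t/y_t)\}$.

This is a matrix prediction problem with sparse loss matrices. If $\mathrm U$ is the Gram matrix of the points, a squared distance equals $\mathrm L\bullet\mathrm U$ for a matrix $\mathrm L$ with four nonzero entries.

Hazan et al. (2012) analyzed entropic regularization for sparse losses over matrices with diagonal entries at most $\beta$ and trace at most $\tau$. Christiano (2014) used the log-determinant to remove a logarithmic factor in a special case. Moridomi et al. (2014) extended his analysis and obtained the dimension-free regret $O(\sqrt{\beta\tau T})$ over $T$ rounds. Later work enlarged the loss space (Moridomi et al., 2017) and added side information (Liu et al., 2020). All these bounds concern additive error, as does the metric learning bound of Davis et al. (2007). Relative margins appear in the sample complexity of distance comparisons (Alon et al., 2024), where the examples are independent.

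The geometry of $-\log\det\mathrm X$ has no preferred scale. A scale enters the analysis of Moridomi et al. (2014) through the bound $\beta$ and the matching shift in the regularizer $-\log\det(\mathrm X+\beta\mathrm E)$. This suggests a question which, to our knowledge, has not been asked. *For sparse loss matrices, can one achieve relative accuracy at a cost that does not depend on the scales of the unknown matrix at all?*

We answer it by (i) giving an efficient algorithm for distances with total loss $O(N\log N)$ plus a constant times the loss of the best point set, (ii) proving that $N\log N$ is optimal, and (iii) extending the method to all sparse Laplacian loss matrices. We also show that the answer is negative for general loss matrices.

Table 1 compares the number of predictions that miss an exact answer by more than a factor $1+\alpha$. Here $\Phi$ is the aspect ratio, the largest distance divided by the smallest. The first four rows are derived in Section 4.

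**Table 1: Mistake bounds for online distance prediction**

| Method | Mistakes | Polynomial time |
|---|---|---|
| Storing all answers | $O(N^2)$ | yes |
| Log-determinant on the Gram matrix | $O(\alpha^{-2}N\Phi^4)$ | yes |
| Log-determinant separately at each scale | $O(\alpha^{-2}N\log\Phi)$ | yes |
| Halving over the sketches of Indyk and Wagner (2022) | $O(\alpha^{-2}N\log N+N\log\log\Phi)$ | no |
| **Our result**, for all $\alpha$ at once | $O(\alpha^{-2}N\log N)$ | yes |

## 2. Preliminaries

We write $\mathbb S_+^{N\times N}$ for the positive semidefinite matrices, $\mathrm E$ for the identity and $\mathrm X\bullet\mathrm L$ for the Frobenius inner product. The sum of the absolute values of the entries of $\mathrm L$ is $\|\mathrm L\|_1$. The standard basis vectors are $e_i$, and $\log$ is natural. A *scale* is an element of $\mathbb D=\{2^s:s\in\mathbb Z\}$.

Let $\mathrm L_{ij}=(e_i-e_j)(e_i-e_j)^{\mathsf T}$. A *Laplacian* is a nonnegative combination of such matrices. Let $\mathcal U\subseteq\mathbb S_+^{N\times N}$ be the set of Gram matrices of $N$ distinct points. For $\mathrm U\in\mathcal U$, the distances are $d(i,j)=\sqrt{\mathrm L_{ij}\bullet\mathrm U}$. For every $s\ge0$, the matrix with entries $e^{-s\,d(i,j)^2}$ is positive semidefinite (Schoenberg, 1938).

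The loss is $\ell(a,b)=\min\{1,\log^2(a/b)\}$, with $\ell(0,b)=1$. For $0<\alpha\le1$, a prediction $a$ of $b$ is an *$\alpha$-mistake* if $a/b\notin[(1+\alpha)^{-1},1+\alpha]$. An $\alpha$-mistake has loss at least $\alpha^2/4$. Running times count real arithmetic operations and evaluations of elementary functions.

## 3. Online prediction with relative error

### 3.1. The protocol

Fix a loss space $\mathcal L\subseteq\mathbb S_+^{N\times N}$. Round $t=1,\dots,T$ has three steps.

1. The adversary reveals a nonzero $\mathrm L_t\in\mathcal L$.
2. The algorithm predicts $\hat y_t\ge0$.
3. The adversary reveals $y_t>0$, and the algorithm pays $\ell(\hat y_t,y_t)$.

We compare the total loss with

$$Loss(\mathrm U)=\sum_{t=1}^T\ell\big(\sqrt{\mathrm L_t\bullet\mathrm U},\,y_t\big),\qquad \mathrm U\in\mathcal U.$$

The answers are *exact* if $Loss(\mathrm U)=0$ for some $\mathrm U$. No bound on $\mathrm U$ is given. *Distance prediction* is the case $\mathcal L=\{\mathrm L_{ij}:i\ne j\}$.

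### 3.2. Lower bounds for general loss matrices

We first show that the loss space must be restricted. Call a round *ambiguous* if, given the past, there is an $a>0$ such that the events $y_t\le a$ and $y_t\ge2a$ each have probability $1/2$. On one of these events the prediction is off by a factor of at least $\sqrt2$. So any algorithm, even a randomized one, has expected loss at least $(\log2)^2/8$ in such a round.

**Proposition 1 (General loss matrices)**

*(a) If $\mathcal L$ contains all matrices $zz^{\mathsf T}$, every algorithm has expected loss $\Omega(N^2)$ on some sequence of exact answers.*

*(b) For the same loss space and $N=2$, every algorithm has expected loss $\Omega(T)$ on some sequence with $Loss(\mathrm U)=O(1)$ for some $\mathrm U\in\mathcal U$.*

**Proof** (a) Maintain a positive definite $\mathrm U$ that agrees with all past answers. In each of the first $N(N+1)/2$ rounds there is a symmetric $\Delta\ne0$ orthogonal to all past loss matrices. Rescale it, changing its sign if necessary, so that $\mathrm U+\Delta$ is positive semidefinite and singular. Present $zz^{\mathsf T}$ for a null vector $z\neq0$. With probability $1/2$, replace $\mathrm U$ by $\mathrm U+\frac34\Delta$ before answering. This preserves positive definiteness and past answers, and halves the new answer. So the round is ambiguous.

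(b) Let $y_t=\sigma_t4^{-t^2}$ with independent uniform $\sigma_t\in\{1,2\}$. Take the points $\sum_{t\le T}y_t$ and $1$ on the line, and use $z=e_1-(\sum_{s<t}y_s)e_2$ in round $t$. Every round is ambiguous. But $\sqrt{\mathrm L_t\bullet\mathrm U}=\sum_{s\ge t}y_s=y_t(1+O(16^{-t}))$, so $Loss(\mathrm U)=O(1)$. ■

Part (b) shows that sparsity alone does not suffice in the presence of noise. We therefore consider sparse Laplacians.

## 4. Bounds for distance prediction (existing methods)

In this section the answers are exact and are known to lie in $[1,\Phi]$. Storing them gives at most $N(N-1)/2$ mistakes.

### 4.1. Log-determinant regularization

**Theorem 1 (Regret for sparse losses (Moridomi et al., 2014, 2017))** *On the decision set $\{\mathrm X\succeq0: X_{i,i}\le\beta,\ \mathrm{Tr}(\mathrm X)\le\tau\}$, with linear losses satisfying $\|\mathrm L_t\|_1\le g$, following the regularized leader with $-\log\det(\mathrm X+\beta\mathrm E)$ has regret $O(g\sqrt{\beta\tau T})$.*

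We can apply this with $\beta=\Phi^2$ and $\tau=N\Phi^2$, updating with $\pm\mathrm L_{ij}$ after each $\alpha$-mistake. Each mistake adds $\Omega(\alpha)$ to the regret, so there are $O(\alpha^{-2}N\Phi^4)$ of them.

A better choice is to learn the kernel $e^{-d(i,j)^2/r^2}$ separately at each scale $r$. Each copy has $\beta=1$ and $\tau=N$, for a total of $O(\alpha^{-2}N\log\Phi)$. However, $N$ points can occupy order $N$ scales, and then this bound is no better than storing the answers.

### 4.2. Metric compression

Indyk and Wagner (2022) encode all distances to within $1+\alpha$ in $O(\alpha^{-2}N\log N+N\log\log\Phi)$ bits. The halving algorithm (Littlestone, 1988), predicting the median over the surviving codewords, turns this into a mistake bound. It enumerates exponentially many codewords and still depends on $\Phi$.

## 5. Bounds for distance prediction (our result)

Our algorithm keeps one matrix block per scale and reads the blocks from the largest scale down. As a result, block $r$ only needs to be accurate for pairs at distance at most $r$. In the analysis we may therefore translate distant clusters to a common origin, where they contribute almost nothing to the trace. This reduces the total trace over all scales to $O(N\log N)$. The dimension-free guarantee of the log-determinant then gives a loss bound of the same order.

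### 5.1. The algorithm

We begin with a version of Theorem 1 for the square loss. It uses the mirror descent form of the log-determinant update, as in Davis et al. (2007), and does not need to know $\tau$.

The *base learner* has a parameter $g\ge1$ and a positive definite state $\mathrm Y$, initially $\mathrm E$. To *trim* an index $a$ is to do nothing if $Y_{a,a}\le2$, and otherwise to set

$$\mathrm Y\leftarrow\mathrm Y-\frac{Y_{a,a}-2}{Y_{a,a}^2}\,\mathrm Ye_ae_a^{\mathsf T}\mathrm Y. \tag{1}$$

Let $\mathrm Z$ be symmetric with $\|\mathrm Z\|_1\le g$. Let $\tilde{\mathrm Y}$ be a copy of $\mathrm Y$ in which the indices of the nonzero rows of $\mathrm Z$ have been trimmed, in a fixed order. The *score* of $\mathrm Z$ is $p=\mathrm Z\bullet(\tilde{\mathrm Y}-\mathrm E)$. Scoring does not change the state. To *train* on $\mathrm Z$ with target $b\in[0,1]$ is to set

$$\mathrm Y\leftarrow\big(\tilde{\mathrm Y}^{-1}+\eta(p-b)\mathrm Z\big)^{-1},\qquad \eta=\frac1{16g^2}. \tag{2}$$

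The index set may be countable, provided each $\mathrm Z$ has finitely many nonzero entries. Indeed, $\mathrm Y$ differs from $\mathrm E$ only on indices used in training.

**Lemma 1 (Square loss of the base learner)** *For every training sequence $(\mathrm Z_t,b_t)$ with scores $p_t$, and every $\mathrm V\succeq0$ with diagonal entries at most 1,*

$$\sum_t(p_t-b_t)^2\le2\sum_t(\mathrm Z_t\bullet\mathrm V-b_t)^2+64g^2\,\mathrm{Tr}(\mathrm V).$$

We defer the proof to Appendix A.

Next we describe the search over scales, which we call the *cascade*. It resembles online algorithms for decision lists and nested differences (Helmbold et al., 1990). Fix a link function $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $x/2\le\psi'(x)\le2$. Both $1-e^{-x^2}$ and $x^2$ qualify.

Suppose that round $t$ provides a matrix $\mathrm Z_{t,r}$ with $\|\mathrm Z_{t,r}\|_1\le g$ for every scale $r$, and that only finitely many of them have a nonzero score. The cascade acts as follows.

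1. For each $r$, clip the score of $\mathrm Z_{t,r}$ to $[0,\psi(1)]$ and apply $\psi^{-1}$ to obtain $q_r$.
2. Let $\hat r$ be the largest scale with $q_{\hat r}\ge1/8$, and predict $\hat y_t=\hat r\,q_{\hat r}$. If there is none, put $\hat r=\hat y_t=0$.
3. On receiving $y_t$, let $r^*$ be the scale with $1/4<y_t/r^*\le1/2$. For $r=\max\{\hat r,r^*\}$, train on $\mathrm Z_{t,r}$ with target $\psi(y_t/r)$.

**Lemma 2 (Loss of the cascade)** *Let $d_1,\dots,d_T>0$, and let $\mathrm V\succeq0$ have diagonal entries at most 1. Assume that*

$$|\mathrm Z_{t,r}\bullet\mathrm V-\psi(d_t/r)|\le\xi\qquad\text{whenever } r\ge d_t. \tag{3}$$

*Then*

$$\sum_t\ell(\hat y_t,y_t)\le2^{24}\Big(g^2\,\mathrm{Tr}(\mathrm V)+g^2\sum_t\ell(d_t,y_t)+\xi^2T\Big).$$

**Proof** Fix a round. Let $r$ be the trained scale, $p$ its score and $b$ its target. Put $q=q_r$, $x=y_t/r\le1/2$ and $u=\mathrm Z_{t,r}\bullet\mathrm V$. The lower bound on $\psi'$ gives

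$$|p-b|\ge|\psi(q)-\psi(x)|\ge|q^2-x^2|/4.$$

If $r=\hat r$, then $q\ge1/8$ and $\hat y_t/y_t=q/x$. With $\lambda=|\log(q/x)|$ we have

$$|q^2-x^2|=\max\{q,x\}^2(1-e^{-2\lambda})\ge\min\{1,\lambda\}/128.$$

If $r>\hat r$, then $q<1/8$ and $x>1/4$, so $|q^2-x^2|\ge3/64$. In both cases,

$$\ell(\hat y_t,y_t)\le2^{18}(p-b)^2. \tag{4}$$

We now bound the error of $\mathrm V$. If $d_t\le r$, then (3) gives

$$|u-b|\le\xi+2|d_t-y_t|/r\le\xi+2\sqrt{\ell(d_t,y_t)},$$

since $|d_t-y_t|\le\max\{d_t,y_t\}\sqrt{\ell(d_t,y_t)}$. If $d_t>r$, then $d_t>2y_t$, so $\sqrt{\ell(d_t,y_t)}\ge\log2$, while $|u-b|\le g+1\le2g$. In both cases $|u-b|\le\xi+3g\sqrt{\ell(d_t,y_t)}$, and hence

$$(u-b)^2\le2\xi^2+18g^2\ell(d_t,y_t). \tag{5}$$

Summing (4) and applying Lemma 1 and (5) completes the proof. ■

### 5.2. A comparator of small trace

Condition (3) requires nothing when $r<d_t$. To exploit this, we choose well-separated centers at each scale so that most points are very close to a center at most scales.

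The proof uses the least-element lists of a random order (Cohen, 1997). Related ways of charging scales to volume growth appear in Fakcharoenphol et al. (2004) and Krauthgamer et al. (2005).

**Lemma 3 (Centers)** *In every metric space on $[N]$ with aspect ratio $\Phi$, there are nonempty sets $C_r\subseteq[N]$, $r\in\mathbb D$, with the following properties. Distinct points of $C_r$ are at distance at least $4r$. The numbers $c_r(i)=\min\{1,d(i,C_r)^2/r^2\}$ satisfy*

$$\sum_{r\in\mathbb D}\sum_{i=1}^Nc_r(i)\le\tau_0:=N\min\{5\log N,\ \log_2\Phi+5\}.$$

**Proof** Order the points uniformly at random. Let $C_r$ consist of the points at distance at least $4r$ from all earlier points. It contains the first point and has the required separation.

Call $z$ a *record* for $i$ if $z$ is strictly closer to $i$ than every earlier point is. List the points by distance from $i$, breaking ties in a fixed way. The $m$-th listed point can be a record only if it comes earliest among the first $m$, which has probability $1/m$. So the expected number of records other than $i$ is at most $\sum_{m=2}^N1/m\le\log N$.

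Let $\omega(x)=\min\{1,x^2\}$ for $0\le x<5$, and $\omega(x)=0$ for $x\ge5$. We claim that

$$c_r(i)\le\sum_{z\text{ a record for }i}\omega\big(d(i,z)/r\big). \tag{6}$$

Let $z$ be the earliest point with $d(i,z)<r$. It is a record, and if $z\in C_r$ its term proves (6). Otherwise some point earlier than $z$ is at distance less than $5r$ from $i$. The earliest such point is a record at distance in $[r,5r)$, and its term equals 1. This proves the claim.

For $d>0$ we have $\sum_{r\in\mathbb D}\omega(d/r)\le3+4/3<5$, and the record $i$ contributes zero. Summing (6) shows that some order has total at most $5N\log N$.

The second bound holds for every order. We have $c_r(i)=0$ when $r$ is at most a quarter of the smallest distance. Scales at least the largest distance contribute at most $4/3$ per point. At most $\log_2\Phi+3$ scales remain. ■

We use the index set $\mathbb D\times[3N]$ and write $\mathrm X^r$ for the diagonal block of $\mathrm X$ at scale $r$. For $i\ne j$, define the symmetric matrix $\mathrm Z(r,i,j)$ by

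$$\mathrm Z(r,i,j)\bullet\mathrm X=7\big(X^r_{i,N+j}+X^r_{2N+i,2N+i}+X^r_{2N+j,2N+j}\big)$$

for symmetric $\mathrm X$. It has four nonzero entries, and $\|\mathrm Z(r,i,j)\|_1=21$.

**Lemma 4 (Positive semidefinite embedding of all scales)** *For every $\mathrm U\in\mathcal U$ and $s\in[0,1]$, there is a block diagonal $\mathrm V_s\succeq0$ with diagonal entries at most 1 and $\mathrm{Tr}(\mathrm V_s)\le3\tau_0$ such that*

$$\mathrm Z(r,i,j)\bullet\mathrm V_s=1-e^{-s\,d(i,j)^2/r^2}\qquad\text{whenever } 0<d(i,j)\le r.$$

*Its entries are continuous in $s$.*

**Proof** Fix $r$. Take unit vectors $\phi_i$ with $\langle\phi_i,\phi_j\rangle=K_{ij}:=e^{-s\,d(i,j)^2/r^2}$. Let $z(i)$ be a point of $C_r$ nearest to $i$, and put

$$w_i=\frac{\phi_i-\phi_{z(i)}}{\sqrt2},\qquad n_i=\|w_i\|^2=1-K_{i,z(i)},\qquad \chi_i=\mathbf 1[d(i,C_r)\ge r].$$

Both $n_i$ and $\chi_i$ are at most $c_r(i)$. Define the concatenated vectors

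$$\begin{aligned}
f_i&=\big(\sqrt2\,w_i,\ \ \chi_i(1-n_i),\ \ \chi_i,\ \ \chi_i\phi_i,\ \ \sqrt2\,\chi_iw_i\big),\\
h_j&=\big(-\sqrt2\,w_j,\ \ \chi_j,\ \ -\chi_jn_j,\ \ -\chi_j\phi_j,\ \ \sqrt2\,\chi_jw_j\big).
\end{aligned}$$

Then $\|f_i\|^2,\|h_i\|^2\le2n_i+5\chi_i\le7c_r(i)$.

Let the block of $\mathrm V_s$ at scale $r$ be $1/7$ times the direct sum of the Gram matrix of $f_1,\dots,f_N,h_1,\dots,h_N$ and $\mathrm{diag}(n_1,\dots,n_N)$. It is positive semidefinite and continuous in $s$. Its diagonal entries are at most 1, and its trace is at most $3\sum_ic_r(i)$. Lemma 3 then bounds the total trace.

Expanding the inner product gives

$$\begin{aligned}
\mathrm Z(r,i,j)\bullet\mathrm V_s&=\langle f_i,h_j\rangle+n_i+n_j\\
&=(1-\chi_i\chi_j)\|w_i-w_j\|^2+\chi_i\chi_j(1-K_{ij}).
\end{aligned}$$

Suppose $d(i,j)\le r$. If $\chi_i=\chi_j=1$, we are done. Otherwise, say $\chi_i=0$. Then $d(j,z(j))\le d(j,z(i))<2r$, so $d(z(i),z(j))<4r$. The separation of $C_r$ forces $z(i)=z(j)$. Hence $\|w_i-w_j\|^2=\frac12\|\phi_i-\phi_j\|^2=1-K_{ij}$. ■

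### 5.3. The loss bound and its optimality

Our algorithm is the cascade with $\psi(x)=1-e^{-x^2}$, $g=21$ and $\mathrm Z_{t,r}=\mathrm Z(r,i_t,j_t)$. It never computes the centers, which occur only in the analysis.

**Theorem 2 (Main theorem)** *There is an absolute constant $C$ such that, for every sequence in distance prediction and every $\mathrm U\in\mathcal U$ with aspect ratio $\Phi$,*

$$\sum_{t=1}^T\ell(\hat y_t,y_t)\le C\big(N\log\min\{N,2\Phi\}+Loss(\mathrm U)\big).$$

*Round $t$ takes $O(N^2+S_t)$ operations, where $S_t$ is the number of distinct values $\lceil\log_2y_s\rceil$, $s\le t$. For exact answers this is $O(N^2)$.*

**Proof** The state stays block diagonal, and an untrained block has score zero. So the cascade is well defined. By Lemma 4, the matrix $\mathrm V_1$ satisfies (3) with $d_t=d(i_t,j_t)$ and $\xi=0$. Lemma 2 gives the loss bound.

A block can be trained for the first time only as $r^*$, so at most $S_t$ blocks are stored. By (1), a score depends only on a $4\times4$ principal submatrix and costs $O(1)$. Training makes a constant number of updates of rank at most four to one block. This costs $O(N^2)$ by the Woodbury formula. For exact answers, $S_t\le N^2$. ■

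The next theorem shows that the bound is optimal for every aspect ratio, even among algorithms of unlimited running time.

**Theorem 3 (Lower bound)** *Let $N\ge4$ and $\Phi\ge2$. Every algorithm, possibly randomized, has expected loss $\Omega(N\log\min\{N,\Phi\})$ on some sequence of exact answers from a point set of aspect ratio at most $\Phi$. The same lower bound holds for the number of $\frac13$-mistakes.*

**Proof** Let $h=\lfloor\log_2\min\{N/2,\Phi\}\rfloor$. Label $2^h$ reference points by the strings in $\{0,1\}^h$. Give each of the other points, at least $N/2$ in number, an independent uniform string.

Put two distinct points at distance $2^{-\lambda}$, where $\lambda$ is the length of the longest common prefix of their strings. The aspect ratio is at most $2^h$. To realize these distances, give each point the value $\sqrt{3/2}\,2^{-l}$ on a coordinate indexed by its prefix of length $l$, for $1\le l\le h$, and the value $2^{-h}/\sqrt2$ on a private coordinate.

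Treat the random points one at a time. While the known prefix of the current point has length $\lambda<h$, ask for its distance to the reference labeled by this prefix followed by zeros. The answer reveals the string exactly up to its next 1, or to its end if there is none. It equals $2^{-\lambda}$ if the next bit is 1, and is at most $2^{-\lambda-1}$ otherwise.

So every round is ambiguous. Since $\sqrt2>4/3$, each round is also a $\frac13$-mistake with probability at least $1/2$. The number of rounds spent on a point is one more than the number of ones among its first $h-1$ bits. Its expectation is $(h+1)/2$. ■

## 6. Applications and sparse Laplacian loss matrices

### 6.1. Mistake bounds and other metrics

Since an $\alpha$-mistake costs at least $\alpha^2/4$, Theorem 2 gives the last row of Table 1.

**Corollary 4 (Mistake bound)** *If all but $K$ answers agree with some $\mathrm U\in\mathcal U$, the algorithm makes $O(\alpha^{-2}(N\log N+K))$ $\alpha$-mistakes, simultaneously for all $\alpha\in(0,1]$.*

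For $K=0$, Theorem 3 shows that this is optimal for every constant $\alpha\le1/3$. It is optimal within a factor $O(\log N)$ for all $N^{-1/2}\le\alpha\le1/3$.

To see the latter, let $m=\lfloor1/(9\alpha^2)\rfloor$. Take the points $e_1,\dots,e_m$ and $N-m$ independent uniform points of $\{\pm m^{-1/2}\}^m$, made distinct by tiny private coordinates. Up to this perturbation, the $m(N-m)$ squared distances between the two groups equal $2\pm2/\sqrt m$ with independent signs. The two possible distances have ratio greater than $1+3\alpha\ge(1+\alpha)^2$. So every algorithm makes $\Omega(N/\alpha^2)$ $\alpha$-mistakes in expectation.

A metric has *negative type* if its square root is Euclidean. Examples are tree metrics, effective resistances and the $\ell_p$ metrics for $1\le p\le2$. We can run the algorithm on $\sqrt{y_t}$ and square its predictions. Since $\ell(a,b)\le\ell(a^2,b^2)\le4\ell(a,b)$, we obtain the following.

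**Corollary 5 (Metrics of negative type)** *The bounds of Theorem 2 and Corollary 4 hold against all metrics of negative type on $[N]$.*

### 6.2. Sparse Laplacians

We now measure sparsity by the number $k$ of nonzero rows, as Moridomi et al. (2014) do. The weights of the Laplacian are unrestricted. The algorithm learns only the aggregate value $\sqrt{\mathrm L_t\bullet\mathrm U}$, and not the individual distances.

**Theorem 6 (Mistake bound for sparse Laplacians)** *Let $\mathcal L$ be the set of Laplacians with at most $k$ nonzero rows, and let $0<\alpha\le1$. There is a deterministic algorithm which, on exact answers, makes*

$$O\big(k^2\alpha^{-2}\log^4(2k/\alpha)\,N\log N\big)$$

*$\alpha$-mistakes and takes time polynomial in $N$ and $1/\alpha$ per round.*

**Proof** We first replace the kernel by a function that is almost linear in the squared distance. Markov's inequality for polynomials states that $|P'(0)|\le2m^2\max_{[0,1]}|P|$ when $\deg P\le m$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[0,1]$, of total variation at most $2m^2$, with $\int P\,d\nu=P'(0)$ for all such $P$. Applying this to the Taylor polynomial of $s\mapsto1-e^{-sx^2}$ gives

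$$\Big|\int(1-e^{-sx^2})\,d\nu(s)-x^2\Big|\le\frac{2m^2}{(m+1)!}\qquad(0\le x\le1). \tag{7}$$

On two copies of the index set, let $\mathrm V=\mathrm V^+\oplus\mathrm V^-$, where $\mathrm V^\pm=(2m^2)^{-1}\int\mathrm V_s\,d\nu^\pm(s)$. By Lemma 4, $\mathrm V$ is positive semidefinite, its diagonal entries are at most 1, and its trace is at most $15N\log N$.

Next we assign a scale to each edge. Write $\mathrm L_t=\sum a_{ij}\mathrm L_{ij}$ with $a_{ij}>0$, and let $\rho_{ij}=\mathrm L_{ij}\bullet\mathrm L_t^\dagger$ be the effective resistance, where $\dagger$ denotes the pseudoinverse. Then

$$\sum a_{ij}\rho_{ij}=\mathrm{rank}(\mathrm L_t)\le k,\qquad \mathrm L_{ij}\preceq\rho_{ij}\mathrm L_t.$$

The second relation is the Cauchy–Schwarz inequality, since $e_i-e_j$ lies in the range of $\mathrm L_t$.

For a scale $r$, let $r_{ij}$ be the smallest scale that is at least $r\sqrt{\rho_{ij}}$. Put $\theta_{ij}=a_{ij}r_{ij}^2/r^2$, so that $\sum\theta_{ij}\le4k$. Define

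$$\mathrm Z_{t,r}=2m^2\sum\theta_{ij}\,\big(\mathrm Z(r_{ij},i,j)\oplus-\mathrm Z(r_{ij},i,j)\big).$$

Then $\|\mathrm Z_{t,r}\|_1\le g:=336km^2$.

Let $d_t=\sqrt{\mathrm L_t\bullet\mathrm U}$ and suppose $r\ge d_t$. Every edge satisfies $d(i,j)\le\sqrt{\rho_{ij}}\,d_t\le r_{ij}$, so Lemma 4 applies to it. Moreover, $\sum\theta_{ij}d(i,j)^2/r_{ij}^2=d_t^2/r^2$. By (7), condition (3) holds with

$$\psi(x)=x^2,\qquad \xi=\frac{8km^2}{(m+1)!}.$$

Choose $m=O(\log(2k/\alpha))$ so that $2^{24}\xi^2\le\alpha^2/8$. Run the cascade, training only after $\alpha$-mistakes. Applying Lemma 2 to the $M$ training rounds gives

$$M\alpha^2/4\le2^{24}g^2\cdot15N\log N+M\alpha^2/8,$$

which is the stated bound.

Finally, $O(k^2M)$ blocks are ever trained. Each ratio $r_{ij}/r$ is independent of $r$, so in any round only $O(k^4M)$ scales $r$ involve a trained block. All other scores are zero. Thus the cascade is well defined and runs in polynomial time. ■

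## 7. Conclusion

We showed that log-determinant regularization can predict sparse Laplacian forms to relative accuracy with no dependence on the scale of the unknown matrix. For Euclidean distances, the optimal total squared relative error is $\Theta(N\log N)$, and it is attained in polynomial time. Up to a constant factor, an arbitrary aspect ratio costs no more than aspect ratio $N$.

Open problems include (i) closing the logarithmic gap in the mistake bound for a single small $\alpha$, (ii) reducing the large constant that multiplies $Loss(\mathrm U)$, ideally to 1, and (iii) handling sparse loss matrices with bounded integer entries that are not Laplacians.

## Appendix A. Proof of Lemma 1

Restrict all matrices to the finitely many indices used in training. This does not increase $\mathrm{Tr}(\mathrm V)$. Let $\mathrm P=\mathrm V+\mathrm E$, and consider the Burg divergence

$$D(\mathrm Y)=\mathrm{Tr}(\mathrm P\mathrm Y^{-1}-\mathrm E)-\log\det(\mathrm P\mathrm Y^{-1})\ge0.$$

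Initially $D(\mathrm E)\le\mathrm{Tr}(\mathrm V)$. Adding a symmetric matrix $\mathrm H$ to $\mathrm Y^{-1}$ changes $D$ by

$$\mathrm H\bullet\mathrm P-\log\det(\mathrm E+\mathrm Y^{1/2}\mathrm H\mathrm Y^{1/2}). \tag{8}$$

**Trimming.** By the Sherman–Morrison formula, (1) adds $\mathrm H=(1/2-1/Y_{a,a})e_ae_a^{\mathsf T}\succeq0$ to $\mathrm Y^{-1}$. Let $x=Y_{a,a}/2>1$. Since $P_{a,a}\le2$, the change (8) is at most $1-1/x-\log x\le0$.

Trimming sets $Y_{a,a}$ to 2 and increases no diagonal entry. Hence $\tilde Y_{a,a}\le2$ for every nonzero row $a$ of $\mathrm Z$. It follows that $|p|\le2g$ and $|p-b|\le3g$.

**The update (2).** Let $\mathrm H=\eta(p-b)\mathrm Z$ and $\mathrm M=\tilde{\mathrm Y}^{1/2}\mathrm H\tilde{\mathrm Y}^{1/2}$. The Frobenius norm of $\mathrm M$ satisfies

$$\|\mathrm M\|_{\mathrm{Fr}}\le\sum_{a,a'}|H_{a,a'}|\sqrt{\tilde Y_{a,a}\tilde Y_{a',a'}}\le2\eta g|p-b|\le\frac38.$$

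This is the dual form of the strong convexity with respect to the losses in Moridomi et al. (2014). In particular, the new state is positive definite.

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $\log\det(\mathrm E+\mathrm M)\ge\mathrm H\bullet\tilde{\mathrm Y}-\|\mathrm M\|_{\mathrm{Fr}}^2$. With $u=\mathrm Z\bullet\mathrm V$, the change in $D$ is therefore at most

$$\eta(p-b)(u-p)+\frac\eta4(p-b)^2\le\frac\eta2(u-b)^2-\frac\eta4(p-b)^2.$$

Sum over all training steps, use $D\ge0$, and multiply by $4/\eta=64g^2$. ■
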